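# The data exponent of Gröbner basis reverse engineering for every term order over a prime field

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laubenbacher–Stigler algorithm infers a polynomial model from data by reduction modulo a Gröbner basis. Just asked how many random data points it needs for a given model and term order, and gave estimates for graded orders and random lex orders. We determine this number for every model and every term order, up to an arbitrarily small error in the exponent. The field is any fixed prime field, and the inputs are independent and uniformly random. The answer is the threshold $\tau$ of a deterministic procedure that examines configurations of at most $s$ points. For every $\varepsilon>0$ there is an $s$, independent of the model, the order and the number of variables, such that the expected data requirement is $\Omega(\tau^{1-\varepsilon})$ and $O(\tau\ln 2\tau)$. For fixed $s$ and an order given by integer weights, $\tau$ can be computed within a factor of two in polynomial time.

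## 1 Introduction

Laubenbacher and Stigler [15] model each regulatory function of a biochemical network as a polynomial over a finite field. Their method, the *LS-algorithm*, selects among the polynomials that fit the data the one in normal form for a term order chosen by the user.

Just [13, Question 1] asked how much data the algorithm needs, on average, for a given polynomial and a given term order. For models with a bounded number of regulators, he showed that the amount is polynomial in the number $n$ of variables for graded orders. For random lex orders he showed that it is exponential.

The question is equivalent to asking when a monomial becomes a standard monomial of a growing random point set. For generic points over an infinite field, the standard monomials form an initial segment of the order [7]. Over a small field this can fail badly, because random points agree in many coordinates by accident.

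Two special cases have been studied in depth. For graded orders, the problem is closely related to erasure decoding of Reed–Muller codes, where estimates sharper than ours are known in several ranges of the degree [2], [5], [14], [18]. For lex orders, standard monomials obey a combinatorial recursion [6], [9], which over $\mathbb F_2$ is the erasure recursion of polar codes [3]. Requirements on specially chosen data sets are studied in [8]. We know of no earlier determination of the exponent for general term orders, even when the model is a single variable. The theorem of Park and Pham [17] locates every monotone threshold up to a logarithmic factor, but in terms of an optimal cover by sets of unrestricted size, which it does not identify.

We show that one mechanism accounts for the exponent in all cases. A small weighted configuration of points detects a certain set of monomials. If the data contain somewhat more copies of the configuration than there are monomials in this set, those monomials can be eliminated. Their elimination may allow a rarer configuration to eliminate further monomials. Our main result, Theorem 9, says that a monomial becomes standard essentially when this process reaches it, and that configurations of bounded size suffice.

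The main difficulty is to exclude large dependencies among the data points that have no small cause. We do this in Theorem 12, which holds for every decreasing set of monomials.

Several ideas are borrowed. Decreasing sets and their triangular symmetries come from Bardet, Dragoi, Otmani and Tillich [4]. We use the closure inequality of Nie and Wang [16]. Amplifying an error bound by restricting to random subspaces through a point is an idea of Abbe and Sandon [1], which we implement with Finner's inequality [10]. Explaining thresholds by bounded structures is in the spirit of Friedgut [11].

Section 2 contains the definitions and tools, Section 3 the results and proofs, and Section 4 a summary and the remaining questions.

## 2 Mathematical background

Throughout, $F=\mathbb F_q$ for a fixed prime $q$, and all constants may depend on $q$. Greek letters $\alpha,\beta,\gamma,\delta,\kappa,\omega$ denote monomials. Unless stated otherwise their exponents are less than $q$, so the monomials form a basis of the functions on $F^n$. The span of a set $U$ of monomials is $V_U$. Given a term order $\preceq$, we number the variables so that $x_1\prec\dots\prec x_n$.

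### 2.1 The LS-algorithm and standard monomials

A monomial is *standard* for a set $S\subseteq F^n$ if it does not agree on $S$ with a linear combination of $\preceq$-smaller monomials. There are $|S|$ standard monomials. They are linearly independent on $S$, are closed under taking divisors, and remain standard when $S$ grows. Given the values of a polynomial $h$ on $S$, the LS-algorithm returns $h$ iff all monomials of $h$ are standard for $S$ [13, Lemma 13].

A *measure* is a function $\nu:F^n\to F$, and its *size* is the cardinality of its support. We write $\langle\nu,f\rangle=\sum_y\nu(y)f(y)$ and say that $\nu$ *annihilates* $f$ if this is zero. By duality, $\alpha$ is standard for $S$ iff some measure supported on $S$ annihilates every $\beta\prec\alpha$ but not $\alpha$.

### 2.2 Shadows and copies

List the variables of a monomial, with multiplicity, in order of decreasing index. We write $\gamma\le\beta$ if $\deg\gamma\le\deg\beta$ and each entry in the list of $\gamma$ has index at most that of the corresponding entry for $\beta$. This implies $\gamma\preceq\beta$.

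A set of monomials is *decreasing* if it is closed downward under $\le$. Initial segments of $\preceq$ are decreasing, and decreasing sets are closed under divisors. A map $g:F^n\to F^n$ is *triangular* if its $i$-th coordinate is an affine function of $x_1,\dots,x_i$ for each $i$. It need not be invertible.

**Lemma 1** *Replace each occurrence of each variable $x_i$ in $\beta$ by an affine function of $x_1,\dots,x_i$. The product is a linear combination of monomials $\le\beta$. If some occurrence of some $x_i$ is replaced by a function not involving $x_i$, these monomials are all $<\beta$. In particular, if $U$ is decreasing, then $V_U$ is closed under composition with triangular maps.*

**Proof:** Expand the product. Reduction by $x_i^q=x_i$ replaces a monomial by one of its divisors. $\square$

For a set $J$ of points, let $C_i(J)\subseteq F^J$ consist of the restrictions to $J$ of the affine functions of $x_1,\dots,x_i$. The chain $C_0(J)\subseteq\dots\subseteq C_n(J)$ is the *flag* of $J$. The indices at which it grows are the *pivots*; there are fewer than $|J|$ of them. Put
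$$\operatorname{cost}(J)=\sum_{i=1}^n\bigl(|J|-\dim C_i(J)\bigr),\qquad c_m(J)=m^{|J|}q^{-\operatorname{cost}(J)}.$$

A *copy* of $J$ is a tuple $(g(y))_{y\in J}$ with $g$ triangular. A tuple is a copy iff, for every $i$, its vector of $i$-th coordinates lies in $C_i(J)$. So the copies form a linear space, and a uniformly random tuple is a copy with probability $q^{-\operatorname{cost}(J)}$.

**Definition 2** *The* shadow *and the* abundance *of a nonzero measure $\nu$ are*
$$\operatorname{Sh}(\nu)=\{\beta:\ \langle\nu,\gamma\rangle\ne0\text{ for some }\gamma\le\beta\},\qquad a_m(\nu)=\min_{\emptyset\ne J\subseteq\operatorname{supp}\nu}c_m(J).$$

The abundance estimates the number of disjoint copies among $m$ random points. Clearly $a_m(\nu)\le m$, and $a_{Lm}(\nu)\ge La_m(\nu)$ for $L\ge1$. The complement of the shadow is the largest decreasing set annihilated by $\nu$. Shadow and abundance are invariant under invertible triangular maps, including translations.

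**Lemma 3** *Let $\nu$ have size at most $s$. Every minimal element $\gamma$ of $\operatorname{Sh}(\nu)$ satisfies $\langle\nu,\gamma\rangle\ne0$, has degree less than $s$, and involves only pivots of the support. In particular, there are at most $s^s$ minimal elements.*

**Proof:** By minimality, $\nu$ annihilates all monomials $<\gamma$ but not $\gamma$. So $\gamma$ is not a combination of such monomials on the support. A non-pivot variable is an affine function of earlier variables on the support, and by Lemma 1 it cannot occur in $\gamma$.

If $\deg\gamma\ge s$, take a chain of $s+1$ divisors of $\gamma$. They satisfy a linear relation on the support. Let $\delta$ be the largest one occurring in it. Multiplying the relation by $\gamma/\delta$ expresses $\gamma$ through its proper divisors, a contradiction. $\square$

### 2.3 The question and the peeling threshold

Draw inputs independently and uniformly from $F^n$. Let $\lambda_{h,\preceq}$ be the least number of inputs after which the LS-algorithm with order $\preceq$ returns $h$.

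**Question 4** (Just [13]) *Given $h$ and $\preceq$, how large is $E(\lambda_{h,\preceq})$?*

**Definition 5** *Fix positive integers $s$ and $m$. A* peeling step *replaces a decreasing set $U$ by $U\setminus\operatorname{Sh}(\nu)$, where $\nu$ is a measure of size at most $s$ with*
$$0<|\operatorname{Sh}(\nu)\cap U|\le a_m(\nu).$$
*The set $U$ is* $(s,m)$-stable *if no step is possible. The* core *of $U$ is the set reached by peeling until it is stable.*

A step never removes an element of a stable subset of $U$. Hence the core is the largest stable subset, and it does not depend on the order of the steps. It shrinks as $m$ or $s$ grows.

**Definition 6** *The* peeling threshold *$\tau_s(\alpha,\preceq)$ is the least $m\ge1$ for which $\alpha$ is not in the core of $\{\beta:\beta\preceq\alpha\}$. For $h\neq0$, let $\tau_s(h,\preceq)$ be the maximum of $\tau_s(\alpha,\preceq)$ over the monomials $\alpha$ of $h$.*

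A point mass has abundance $m$, and its shadow contains every monomial. Thus $\tau_1(\alpha,\preceq)$ is the *rank* $\rho(\alpha)=|\{\beta:\beta\preceq\alpha\}|$.

### 2.4 Two inequalities

For a set $K$ of monomials and a set $Z$ of points, let $\operatorname{cl}_K(Z)$ be the common zero set of all $f\in V_K$ that vanish on $Z$.

**Lemma 7** *(i) Let a finite group act linearly on a vector space, and let the orbit of $v\ne0$ span $W$. For any subspace $H$, the proportion of group elements $g$ with $gv\in H$ is at most $\dim(H\cap W)/\dim W$.*

*(ii)* (Nie–Wang [16]) *If $K\neq\emptyset$ is closed under divisors, then $|\operatorname{cl}_K(Z)|/q^n\le|Z|/|K|$.*

**Proof:** Choose a basis $g_1v,\dots,g_rv$ of $W$. For each $g$, at most $\dim(H\cap W)$ of the vectors $gg_iv$ lie in $H$. Averaging over $g$ gives (i). For (ii), let the translations act on the point evaluations in $V_K^*$. $\square$

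**Lemma 8** *Let $\xi=(\xi_i)$ be a finite family of independent random variables. Let $A$ be an independent random set of indices that contains each index with probability at most $\theta$. For each value of $A$, let $\mathcal E_A$ be an event determined by $(\xi_i)_{i\in A}$, and put $\varphi=Pr(\mathcal E_A\mid\xi)$. If $E(\varphi)\le p$ with $0<p\le1$, then*
$$Pr(\varphi\ge1/2)\le(4p)^{1/(2\theta)}.$$

**Proof:** Finner's inequality [10] states that $E\prod_AY_A^{e_A}\le\prod_A(EY_A)^{e_A}$ whenever $Y_A\ge0$ depends only on $(\xi_i)_{i\in A}$, all $e_A\ge0$, and $\sum_{A\ni i}e_A\le1$ for each $i$.

Take $e_A=Pr(A)/\theta$. Let $Y_A$ equal $1/p$ on $\mathcal E_A$ and $1$ otherwise. The left side is $E(p^{-\varphi/\theta})$. The right side is at most $2^{1/\theta}$ by the inequality of arithmetic and geometric means. Now apply Markov's inequality. $\square$

## 3 Results

### 3.1 The data requirement for an arbitrary term order

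**Theorem 9** *Let $h$ be a nonzero polynomial function on $F^n$, let $\preceq$ be a term order, and put $\tau=\tau_s(h,\preceq)$.*

*(i) For every $s$ there is a constant $C_s$ such that $E(\lambda_{h,\preceq})\le C_s\tau\ln2\tau$ and*
$$Pr(\lambda_{h,\preceq}>C_s\tau\ln 2\tau)\le1/(2\tau).$$

*(ii) For every $0<\varepsilon<1$ there is $s=s(\varepsilon)$ such that $Pr(\lambda_{h,\preceq}\le\tau^{1-\varepsilon})\to0$ as $\tau\to\infty$, uniformly in $n$, $h$ and $\preceq$.*

**Corollary 10** *For $s=s(\varepsilon)$, the expectation $E(\lambda_{h,\preceq})$ is $\Omega(\tau^{1-\varepsilon})$ and $O(\tau\ln2\tau)$, with constants that depend only on $q$ and $\varepsilon$.*

We prove part (i) in Subsection 3.2 and part (ii) in Subsection 3.3.

### 3.2 Random data carry out the peeling steps

**Lemma 11** *For each $s$ there is an integer $L$ with the following property. Let $U$ be decreasing, let $\nu$ have size at most $s$, and suppose that $R=|\operatorname{Sh}(\nu)\cap U|$ satisfies $0<R\le a_m(\nu)$. Draw $t$ batches of $Lm$ random points each. With probability at least $1-R^22^{-t}$, every $f\in V_U$ that vanishes on all these points lies in $V_{U\setminus\operatorname{Sh}(\nu)}$.*

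**Proof:** Let $T=\operatorname{supp}\nu$ and $W=V_U/V_{U\setminus\operatorname{Sh}(\nu)}$, so that $\dim W=R$. By Lemma 1, a copy $X=(g(y))_{y\in T}$ defines a functional $\nu_X(f)=\langle\nu,f\circ g\rangle$ on $W$.

An *occurrence* in a batch is a tuple of distinct sample indices whose points form a copy of $T$. It suffices to show that the functionals of the occurrences span $W^*$. Let $p(X)$ be the probability that $\nu_X$ lies in the span of the occurrences of one batch. Let $\bar p$ be the average of $p(X)$ over all copies.

*Step 1: $\bar p\ge1-2^{-s-2}$ if $L$ is large.* Put $N=Lm\ge2s$. Call an occurrence *free* if its functional is outside the span of the occurrences disjoint from it. Pairwise disjoint free occurrences have independent functionals, so a family of them has at most $R$ members.

Let $Y$ count the free occurrences. Let $Y'$ count the ordered pairs of intersecting occurrences, including equal ones. Turán's theorem gives $Y^2\le RY'$.

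Given that a tuple is an occurrence, it is a uniformly random copy, and the other points are independent of it. Hence
$$E(Y)\ge(1-\bar p)\,2^{-s}c_N(T).$$
If the positions $J\subseteq T$ of a tuple are already filled, fresh points complete it to a copy with probability either $0$ or $q^{\operatorname{cost}(J)-\operatorname{cost}(T)}$. Summing over the possible overlaps gives
$$E(Y')\le s^s\sum_{\emptyset\ne J\subseteq T}\frac{c_N(T)^2}{c_N(J)}\le\frac{(2s)^sc_N(T)^2}{LR}.$$
Since $E(Y)^2\le RE(Y')$, we get $(1-\bar p)^2\le(8s)^s/L$.

Call a copy *good* if $p(X)\ge1/2$. Translates of good copies are good, and at most a proportion $2^{-s-1}$ of the copies are not good.

*Step 2: the functionals of the good copies span $W^*$.* Let $f\in V_U$ have a monomial in $\operatorname{Sh}(\nu)$, and let $\beta$ be such a monomial of maximal degree. Let $\gamma$ be the product of the first $\min(\deg\beta,s-1)$ variables in its list. By Lemma 3, $\gamma\in\operatorname{Sh}(\nu)$.

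Differentiate $f$ formally with respect to the variables of $\beta/\gamma$, with multiplicity, to obtain $f'$. As $q$ is prime, $\gamma$ occurs in $f'$, and Taylor's formula shows that $f'$ is a linear combination of translates of $f$. By the choice of $\beta$, the monomials of $f'$ in $\operatorname{Sh}(\nu)$ have degree less than $s$. So $X\mapsto\nu_X(f')$ is a polynomial of degree less than $s$ on the space of copies.

This polynomial is not the zero function. Indeed, the space of functions annihilated by all copies is closed under composition with triangular maps. The diagonal maps show that it is spanned by monomials, so if it contained $f'$ it would contain $\gamma$. For $e<q$, a product of $e$ affine functions is a combination of $e$-th powers of sums of these functions. The space would therefore contain every monomial $\le\gamma$, contrary to $\gamma\in\operatorname{Sh}(\nu)$.

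A nonzero polynomial function of degree less than $s$ over a finite field is nonzero on a proportion at least $2^{-s}$ of its domain. Thus some good copy does not annihilate $f'$, and one of its translates does not annihilate $f$.

*Step 3.* Choose $R$ good copies whose functionals form a basis. Let $H$ be the span of the occurrences in all batches. For each chosen copy, the expected proportion of its translates with functional outside $H$ is at most $2^{-t}$. By Lemma 7(i), this proportion is either zero or at least $1/R$. Markov's inequality and a union bound finish the proof. $\square$

**Proof of Theorem 9(i):** Put $m=\tau$. A measure used in a peeling step has abundance at least $1$, so its support has cost at most $s\log_qm$. Every index before a pivot contributes at least $1$ to the cost, so all pivots are at most $s\log_qm+1$. By Lemma 3 there are $O((\ln2m)^s)$ possible shadows. No shadow is used twice, so this also bounds the number of steps.

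Suppose $\tau_s(\alpha,\preceq)\le m$. Apply Lemma 11 to each step of a peeling sequence that removes $\alpha$, using the same batches and $R\le m$. Except with probability $O((\ln2m)^sm^22^{-t})$, no polynomial with leading monomial $\alpha$ vanishes on the data, and $\alpha$ is standard.

For a suitable $t=O(\ln2m)$, each such $\alpha$ is standard with probability at least $1/2$. At most $Lmt$ monomials are standard at once, so there are $O(m\ln2m)$ such monomials. After increasing $t$ by a constant factor, all of them are standard with probability at least $1-1/(2m)$. Independent repetition gives the bound on the expectation. $\square$

### 3.3 Dependencies over a stable set are local

For a decreasing set $U$, let $U^-$ be the set of its elements that are not maximal under $\le$.

**Theorem 12** *Let $0<\varepsilon<1$, $b=\lceil20/\varepsilon\rceil$ and $s=b^b$. Let $U$ be an $(s,m)$-stable decreasing set, and draw $\lfloor m^{1-\varepsilon}\rfloor$ random points. With probability tending to $1$ as $m\to\infty$, uniformly in $n$ and $U$, the following holds. For every measure $\mu$ on these points that annihilates $U^-$, the support of $\mu$ can be partitioned into sets of at most $s$ points such that the restriction of $\mu$ to each part annihilates $U$.*

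In this subsection $m$ is large, and "w.h.p." refers to the limit in the theorem. We may assume $U\ne\emptyset$. Stability for a point mass then gives $q^n\ge|U|>m$. Put
$$w=m^{\varepsilon/10},\qquad n_1=\lceil(s+1)\log_qm\rceil,\qquad n_2=\lceil(\ln m)^4\rceil,$$
$$R_k=m/w^k,\qquad j_k=\lfloor\log_q(R_k/w^4)\rfloor .$$
Note that $w^{-b}\le m^{-2}$. Let $k^*$ be least with $R_{k^*}\le w^8$. Then $1\le k^*\le b$, and $R_k>w^7$ for $k\le k^*$. A *cell of level $j$* is the set of points with prescribed first $j$ coordinates.

Let $S_0$ consist of a Poisson number, with mean $2m^{1-\varepsilon}$, of random points, counted with multiplicity. It can be coupled to contain the original sample w.h.p., so it suffices to prove the theorem for $S_0$.

We define $S_1\supseteq\dots\supseteq S_{k^*}$ recursively. A *$k$-cluster* is a nonempty intersection of $S_{k-1}$ with a cell of level $j_k$. It is *live* if it satisfies the following conditions.

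(a) It has at most $b^k$ points.

(b) If $n>n_1$, the projections of its points to the first $n_1$ coordinates are affinely independent.

(c) It carries a measure $\nu$ with $0<|\operatorname{Sh}(\nu)\cap U|<R_k$.

Let $S_k$ be the union of the live $k$-clusters.

The law of each $S_k$ is translation invariant. The intersections of $S_{k-1}$ with distinct cells of level $j_k$ are independent, since each is determined by the points of $S_0$ in that cell. If $n>n_1$, then by (b) and Lemma 3 the first $n_1$ coordinates of the sample determine which sample points belong to $S_k$.

**Lemma 13** *For $0\le k\le k^*$ we have $E|S_k|\le R_k/w^9$. Moreover, w.h.p. every cluster satisfies (a) and (b), and $S_{k^*}$ is empty.*

**Proof:** For $k=0$ the mean is $2m/w^{10}$. Let $k\ge1$. By (c) and stability, a live $k$-cluster contains a set $J$ with $c_m(J)<R_k$. By (b), there are $O((\ln m)^s)$ possibilities for the flag of $J$. For each of them, the expected number of copies in $S_0$ is at most $2w^{-10}c_m(J)$. Distinct clusters are disjoint, so
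$$E|S_k|=O\bigl((\ln m)^sR_k/w^{10}\bigr)\le R_k/w^9.$$
In particular, $E|S_{k^*}|\le1/w$.

A $k$-cluster is a union of live $(k-1)$-clusters, or of single points if $k=1$. In a given cell, the number of these pieces is Poisson or a sum of independent indicators. Its mean is at most $R_kw^{-8}q^{-j_k}\le1/w$, so it reaches $b$ with probability at most $w^{-b}\le m^{-2}$. There are at most $m$ cells, which gives (a).

If $n>n_1$, the expected number of tuples of at most $s$ sample points that violate (b) is $O(m^sq^{-n_1})=O(1/m)$. $\square$

Let $H$ be the number of monomials in $U$ that involve a variable of index greater than $n_2$. The next two lemmas treat the cases where $H$ is small and where it is large. Both use the bound $E|S_{k-1}|\le R_k/w^8$.

**Lemma 14** *Let $1\le k\le k^*$ and $H<R_k/w$. Then w.h.p., for every measure $\mu$ on $S_{k-1}$ that annihilates $U^-$ and every $k$-cluster $Q$, either $\mu|_Q$ annihilates $U$ or $Q$ is live.*

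**Proof:** Write $R=R_k$ and $j=j_k$. Consider a monomial $\gamma$ of degree less than $s$, in variables of index at most $n_1$, such that at least $R/s^s$ elements of $U$ are $\ge\gamma$. We claim that w.h.p., for all such $\gamma$ and every $k$-cluster $Q$, there is a function $f$ with
$$\gamma f\in V_{U^-},\qquad f=1\text{ on }Q,\qquad f=0\text{ on }S_{k-1}\setminus Q.\tag{1}$$

At least $R/(2s^s)$ of the monomials of $U$ above $\gamma$ use only variables of index at most $n_2$. Put $d=s+b(q-1)$, and classify these monomials by the first $s+d$ entries of their lists, or by the whole list if it is shorter. There are at most $(n_2+1)^{s+d}$ classes. So one class has at least $R/w>1$ members, all of the form $\omega\beta$ with a common initial part $\omega$ of degree $s+d$.

Let $u$ be the smallest index in $\omega$, and let $K$ be the set of all divisors of the monomials $\beta$. These use only $x_1,\dots,x_u$. Thus $q^u\ge|K|\ge R/w$, and $u\ge j$. Since $\deg\gamma<s$, Lemma 1 gives
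$$\gamma\,\ell_1\cdots\ell_d\,V_K\subseteq V_{U^-}\tag{2}$$
for all affine functions $\ell_1,\dots,\ell_d$ of $x_1,\dots,x_u$.

Fix $y\in F^n$. Identify the cells of level $j$ with $F^j$, and choose a uniformly random linear map $\Lambda:F^j\to F^b$. Let $A$ be the union of the cells, other than that of $y$, with the same image as the cell of $y$. Each cell belongs to $A$ with probability at most $q^{-b}\le1/b$. Put
$$\varphi_y=Pr\bigl(y\in\operatorname{cl}_K(S_{k-1}\cap A)\mid S_{k-1}\bigr).$$
Translation invariance and Lemma 7(ii) give $E(\varphi_y)\le E|S_{k-1}|/|K|\le w^{-7}$. By Lemma 8, $Pr(\varphi_y\ge1/2)\le w^{-b}\le m^{-2}$.

The variable $\varphi_y$ is independent of the contents of the cell of $y$. So the expected number of $y\in S_{k-1}$ with $\varphi_y\ge1/2$ is at most $1/m$. There are $O((\ln m)^s)$ choices of $\gamma$, and w.h.p. there is no such $y$ for any of them.

Let $y\in Q$. For some $\Lambda$, an element of $V_K$ equals $1$ at $y$ and vanishes on $S_{k-1}\cap A$. Multiply it by the indicator of the union of $A$ and the cell of $y$. This indicator is a product of $b(q-1)$ affine functions of $x_1,\dots,x_j$. The result vanishes on $S_{k-1}\setminus Q$.

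By (a), at most $s-1$ further affine factors, equal to $1$ at $y$, make it vanish at the points of $Q$ that differ from $y$ in the first $u$ coordinates. Sum these functions over representatives $y$ of the distinct projections of $Q$ to the first $u$ coordinates. By (2), the sum satisfies (1). This proves the claim.

Now suppose $|\operatorname{Sh}(\mu|_Q)\cap U|\ge R$. By Lemmas 3 and 13, some minimal element $\gamma$ of this shadow is of the kind just considered. Then
$$0\ne\langle\mu|_Q,\gamma\rangle=\langle\mu,\gamma f\rangle=0,$$
which is absurd. So either $\mu|_Q$ annihilates $U$, or it witnesses (c). $\square$

**Lemma 15** *Let $1\le k\le k^*$ and $H\ge R_k/w$. Then w.h.p. no nonzero measure on $S_{k-1}$ annihilates $U^-$.*

**Proof:** Write $R=R_k$. Let $K_u$ consist of the quotients $\beta/x_u$, where $\beta\in U$ has largest variable $x_u$. This set is closed under divisors. Some $u>n_2$ satisfies $u|K_u|\ge R/w^2$. Otherwise $K_u$ would be empty for $u>m$, and we would have $H\le(1+\ln m)R/w^2<R/w$.

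Choose a divisor-closed $K'\subseteq K_u$ of size $\lceil R/(w^2u)\rceil\le m$. Its members involve at most $\log_2m$ variables each. Strictly between $n_1$ and $u$ there are $\lceil2\log_2m\rceil$ disjoint index sets of size $N=\lfloor u/(5\log_2m)\rfloor$. One of them, $I$, is avoided by at least half of the members of $K'$. Let $K$ be the set of these members. Then $K$ is divisor-closed, and
$$N|K|\ge R/w^3,\qquad x_i\kappa\in U^-\quad(i\in I,\ \kappa\in K).$$

Put $r=\lfloor N/(\ln m)^2\rfloor\ge b$. Select each cell of level $j_k$ independently with probability $1/r$. For $y\in F^n$, let $Z_y$ consist of the points of $S_{k-1}$ in selected cells other than that of $y$. Put $\varphi_y=Pr(y\in\operatorname{cl}_K(Z_y)\mid S_{k-1})$. Then
$$E(\varphi_y)\le\frac{E|S_{k-1}|}{r|K|}\le w^{-4}.$$
As in the previous proof, Lemma 8 shows that w.h.p. $\varphi_y<1/2$ for all $y\in S_{k-1}$.

For $T\subseteq S_{k-1}$, let $\operatorname{rk}(T)$ be the dimension of $V_K$ restricted to $T$. Keep one point of $T$ from each cluster that it meets. By (a), at least $|T|/s$ points are kept. Those kept points $y$ that lie in selected cells and outside $\operatorname{cl}_K(Z_y)$ give independent functionals on $V_K$. Averaging over the selection shows that w.h.p.
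$$\operatorname{rk}(T)\ge\frac{|T|}{2sr}\quad\text{for all }T\subseteq S_{k-1}.\tag{3}$$

Condition on all coordinates of the sample outside $I$. This determines which sample points form $S_{k-1}$, and also their ranks. Assume (3) and $|S_{k-1}|\le m$. The coordinates in $I$ are still independent and uniform. A fixed assignment of nonzero weights to $T$ therefore annihilates all the monomials $x_i\kappa$ with probability $q^{-N\operatorname{rk}(T)}$. The probability that some assignment does so is at most
$$\sum_{v\ge1}\Bigl(qm\,q^{-(\ln m)^2/(2s)}\Bigr)^v=o(1).\qquad\square$$

**Proof of Theorem 12:** There are at most $b$ values of $k$, so w.h.p. the applicable conclusions of Lemmas 13–15 all hold. Let $\mu$ be a measure on $S_{k-1}$ that annihilates $U^-$, starting with $k=1$.

If $H\ge R_k/w$, then $\mu=0$ by Lemma 15. Otherwise, split off the restrictions of $\mu$ to the $k$-clusters that are not live. They have size at most $s$, and they annihilate $U$ by Lemma 14. The remainder is supported on $S_k$ and still annihilates $U^-$. Repeat with $k+1$. Since $S_{k^*}$ is empty, nothing remains at the end. $\square$

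**Proof of Theorem 9(ii):** Take $s$ from Theorem 12 with $\varepsilon/2$ in place of $\varepsilon$. Let $\alpha$ be a monomial of $h$ with threshold $\tau$, and put $m=\tau-1$. The core $U$ of $\{\beta:\beta\preceq\alpha\}$ is stable and has $\alpha$ as a maximal element.

A measure that annihilates all $\beta\prec\alpha$ annihilates $U^-$. By Theorem 12, w.h.p. every such measure on the first $\lfloor m^{1-\varepsilon/2}\rfloor$ inputs also annihilates $\alpha$. So $\alpha$ is not yet standard. For large $\tau$ this number of inputs exceeds $\tau^{1-\varepsilon}$. $\square$

### 3.4 Computing the threshold

On our finite set of monomials, every term order is given by positive integer weights on the variables, with distinct monomials having distinct total weights.

**Proposition 16** *Fix $q$ and $s\ge2$. Given such weights in binary and the list of monomials of $h$, one can compute $\tau_s(h,\preceq)$ within a factor of two in deterministic polynomial time.*

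**Proof:** An invertible triangular map makes all non-pivot coordinates of a support zero. So it suffices to list $O(n^s)$ measures, each supported on points whose nonzero coordinates lie in a common set of fewer than $s$ indices. Their abundances and minimal shadow elements can be computed directly.

By Lemma 3, membership in a shadow depends only on the first $s-1$ entries in the list of a monomial. This partitions $\{\beta:\beta\preceq\alpha\}$ into $O(n^s)$ classes, and peeling removes whole classes. The size of a class is the number of solutions of one knapsack inequality in bounded nonnegative integer variables. Such counts have a deterministic fully polynomial approximation scheme [12].

Peel using estimates between the true class sizes and twice those sizes. Since $a_{2m}\ge2a_m$, the resulting threshold lies between $\tau_s$ and $2\tau_s$. It is at most $2q^n$ and can be found by binary search. $\square$

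### 3.5 Explicit formulas

**Proposition 17** *For every monomial $\alpha$ and every term order, $E(\lambda_{\alpha,\preceq})$ is $\Omega(\rho(\alpha)^{1/2})$ and $O(\rho(\alpha)\ln2\rho(\alpha))$.*

**Proof:** The upper bound is Theorem 9(i) with $s=1$. For the lower bound, let $\alpha\ne1$ and $K=\{\beta:\beta\prec\alpha\}$. If $\alpha$ is standard after $m$ inputs, some input lies in the $K$-closure of the earlier ones. By Lemma 7(ii), this has probability at most $m^2/(2|K|)$. $\square$

For a single variable we can locate the answer between these bounds in closed form.

**Theorem 18** *Let $\preceq$ be any term order and $h=x_v$. Put $N_0=\rho(x_v)$. For $1\le u\le v$, let $N_u$ count the monomials $\preceq x_v$ that involve a variable of index at least $u$. Define*
$$M=\min_{0\le u\le v}\max\bigl\{N_u,\sqrt{q^uN_u}\bigr\}.$$
*Then $E(\lambda_{h,\preceq})$ is $O(M\ln2M)$. For each $0<\varepsilon<1$ it is $\Omega(M^{1-\varepsilon}n^{-2s(\varepsilon)})$.*

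**Proof:** Let $U=\{\beta:\beta\preceq x_v\}$ and $\sigma(\nu)=|\operatorname{Sh}(\nu)\cap U|$. Put weights $1$ and $-1$ on two points that differ only in coordinate $u$. This measure has $\sigma=N_u$ and abundance $\min\{m,m^2q^{1-u}\}$, and its shadow contains $x_v$. Together with the point mass, this gives $\tau_2\le\lceil M\rceil$ and the upper bound.

For the lower bound put $\Gamma=q^22^s(n+1)^{2s}$, and let $m\le M/\Gamma$. Then
$$\min\{m,m^2q^{-u}\}\le N_u/\Gamma\qquad(0\le u\le v).\tag{4}$$
We show by induction on $t\le s$ that every measure $\nu$ of size $t$ with $\sigma(\nu)>0$ satisfies
$$\sigma(\nu)\ge\Gamma\,2^{-t}a_m(\nu)/q.\tag{5}$$
Then $U$ is $(s,m)$-stable, so $\tau_s\ge M/\Gamma$, and Corollary 10 applies.

Let $T=\operatorname{supp}\nu$. A *branch of level $j$* is a nonempty intersection of $T$ with a cell of level $j$ that is smaller than the intersection with the enclosing cell of level $j-1$.

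Case 1: Some branch $B$ of level $j$ has $a_m(\nu|_B)>q^{j-1}$.

If $\nu|_B$ annihilates $U$, delete $B$. This preserves $\sigma$ and does not decrease the abundance, so induction applies. Otherwise, induction gives $\sigma(\nu|_B)\ge2q^j(n+1)^{2s}$.

On $T$, the indicator of $B$ is a product of fewer than $s$ affine functions of $x_1,\dots,x_j$. By Lemmas 1 and 3, a monomial in $\operatorname{Sh}(\nu|_B)$ with at least $2s$ occurrences of variables of index above $j$ also lies in $\operatorname{Sh}(\nu)$. At most $q^j(n+1)^{2s}$ monomials have fewer occurrences. Hence $\sigma(\nu)\ge\sigma(\nu|_B)/2$, and (5) follows from the same inequality for $\nu|_B$.

Case 2: Every branch $B$ of level $j$ has $a_m(\nu|_B)\le q^{j-1}$.

Say that a branch $B$ of level $j$ is *attached* to a set $J$ if it is disjoint from $J$ and shares its first $j-1$ coordinates with a point of $J$. Then $\operatorname{cost}(J\cup B)\ge\operatorname{cost}(J)+\operatorname{cost}(B)+j-1$, so
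$$c_m(J\cup B)\le c_m(J)\,c_m(B)/q^{j-1}.\tag{6}$$
If $J$ is a nonempty subset of a branch $B$, then $B\setminus J$ is a disjoint union of smaller branches attached to $J$. Take $J$ attaining $a_m(\nu|_B)$. Induction on $|B|$ and (6) give $c_m(B)\le q^{j-1}$. Thus adding an attached branch never increases $c_m$.

If $\langle\nu,1\rangle\ne0$, then $\sigma(\nu)=N_0$, and (4) gives (5). Otherwise let $u\le v$ be largest such that $\nu$ annihilates $1,x_1,\dots,x_{u-1}$. Then $\sigma(\nu)\ge N_u$, where for $u=v$ we use $N_v=1$.

Choose distinct $y,y'\in T$ with the longest common initial segment. The rest of $T$ is a disjoint union of branches attached to $\{y'\}$, so $c_m(T\setminus\{y\})\le m$. On the first $u-1$ coordinates, $y$ is an affine combination of the other points. Therefore $c_m(T)\le m^2q^{1-u}$, and (4) again gives (5). $\square$

**Example 19** *Let $q=2$, $n=2N+1$ and $0<\theta<1/2$. Give the first $N$ variables weight $1$, the next $N$ weight $N$, and $x_n$ weight $(1+\theta)N$. Break ties by lex order. If $H_2$ is the binary entropy function, then*
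$$E(\lambda_{x_n,\preceq})=2^{(1+H_2(\theta))N/2+o(N)},\qquad\rho(x_n)=2^{N+o(N)}.$$

**Proof:** We have $N_u=2^{N+o(N)}$ for $u\le N$, $N_u=2^{H_2(\theta)N+o(N)}$ for $N<u\le2N$, and $N_n=1$. Apply Theorem 18. $\square$

So every exponent between $1/2$ and $1$ occurs in Proposition 17.

For monomials of higher degree there is a useful general configuration. If $\alpha$ has $D$ divisors, put
$$\pi(\alpha)=\frac1D\sum_{\delta\mid\alpha}|\{i:x_i\prec\delta\}|.$$

**Proposition 20** *For every term order, $\tau_D(\alpha,\preceq)=O(q^{\pi(\alpha)})$, and hence $E(\lambda_{\alpha,\preceq})=O((1+\pi(\alpha))q^{\pi(\alpha)})$. For lex orders, $E(\lambda_{\alpha,\preceq})=\Omega(q^{\pi(\alpha)})$. The constants depend only on $q$ and $D$.*

**Proof:** Let $\Delta_i$ be the set of divisors of $\alpha$ that are $\preceq x_i$. Then $\sum_i(D-|\Delta_i|)=D\pi(\alpha)$.

Let the variables of $\alpha$ range over the grid $\prod_i\{0,\dots,\alpha_i\}$, where $\alpha_i$ is the exponent of $x_i$. Extend its $D$ points to $F^n$ by treating the other variables in increasing order. Set $x_i$ equal to the least unused member of $\Delta_i$ of degree at least two, or to $0$ if there is none.

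Weight the points by the product of the divided differences of orders $\alpha_i$. This measure has value $1$ on $\alpha$. It annihilates every monomial in the grid variables, with arbitrary exponents, that is not a multiple of $\alpha$. Our substitutions do not increase a monomial in the order $\preceq$. So the measure annihilates every $\beta\prec\alpha$, and its shadow meets $\{\beta:\beta\preceq\alpha\}$ only in $\alpha$.

The standard monomials of a subset $J$ of the grid form a divisor-closed set of $|J|$ divisors of $\alpha$. By Harris's inequality, at least $|J||\Delta_i|/D$ of them lie in $\Delta_i$. Each divisor of degree at least two is available but unused for at most $2D$ indices. Hence $\operatorname{cost}(J)\le|J|\pi(\alpha)+2D^2$, and the abundance is at least $1$ when $m\ge q^{\pi(\alpha)+2D^2}$.

For lex order we use the recursion of [6], [9]: $\alpha$ is standard for $S$ iff $\alpha/x_n^{\alpha_n}$ is standard for the set of points of $F^{n-1}$ with more than $\alpha_n$ extensions in $S$. By induction, such an $S$ contains $D$ points whose standard monomials are exactly the divisors of $\alpha$.

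On these points, each variable $x_i$ not in $\alpha$ lies in the span of $\Delta_i$, which involves only earlier variables. For $D$ random points this has probability at most $q^{D^2-D\pi(\alpha)}$. Thus $Pr(\lambda_{\alpha,\preceq}\le m)\le(mq^{D-\pi(\alpha)})^D$. $\square$

**Corollary 21** *Fix a nonconstant polynomial $h$, and let $D$ be the largest number of divisors of one of its monomials. For a uniformly random lex order on $n$ variables, the expected data requirement is $q^{(1-1/D)n+O(\ln n)}$.*

**Proof:** Every monomial of $h$ has $\pi\le(1-1/D)n$. With probability $n^{-O(1)}$, the variables of a monomial with $D$ divisors are the largest variables. In that case $\pi\ge(1-1/D)n-O(1)$. Apply Proposition 20. $\square$

## 4 Summary and discussion

For a fixed prime field and independent uniformly random inputs, we have obtained the following answers to Question 4.

1. For every model and term order, the expected data requirement is $\Omega(\tau^{1-\varepsilon})$ and $O(\tau\ln2\tau)$, where $\tau$ is the peeling threshold for configurations of at most $s(\varepsilon)$ points (Corollary 10). The constants do not depend on $n$, so this covers polynomial and exponential requirements alike.

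2. For fixed $\varepsilon$, this threshold can be approximated in polynomial time from the weights of the order (Proposition 16). Simulating the LS-algorithm could instead take exponentially many data points.

3. For a model consisting of one variable, the exponent has a closed form for every term order, up to an additive term $O_\varepsilon(\ln n)$ and the relative error $\varepsilon$ (Theorem 18).

4. For a fixed nonconstant model and a random lex order, the exponential growth rate is exactly $q^{1-1/D}$ (Corollary 21). Over $\mathbb F_2$ this is at least $\sqrt2$, compared with the lower bound $e^{1/16}$ in [13].

Example 19 shows why a general answer must count many copies of a configuration at once. Both the rank and the first appearance of two inputs differing only in $x_n$ suggest about $2^N$ data points. The algorithm succeeds exponentially earlier. Pairs of inputs that agree in the first $N$ coordinates become numerous enough to eliminate all competing monomials together.

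The results have several limitations. The factor $\tau^{\varepsilon}$ leaves open whether peeling gives the data requirement up to a logarithmic factor. Our $s(\varepsilon)$ is very large, so Proposition 16 is a complexity statement rather than a practical method. We do not know whether $s$ can be bounded in terms of the number of regulators alone, as happens for lex orders in Proposition 20. Primality of $q$ is used in Step 2 of Lemma 11, and other finite fields may need a different notion of shadow. Finally, independence of the inputs is essential to the proofs, so they do not apply to the states of a single time series.
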